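# A Lower Bound on the Quantum Memory of the Decision Tree Constructing Algorithm C5.0

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum version of C5.0 by Khadiev, Mannapov and Safina selects the test in a node in time $\tilde O(N\sqrt d)$, where $N$ is the size of the training set and $d$ is the number of attributes. It keeps its data structures in superposition, on about $N$ qubits. We prove that, in the comparison model, polynomially many qubits are necessary, even if classical memory is unlimited and can be read in superposition. For discrete-valued attributes and two classes, an algorithm with polylogarithmically many qubits needs time $\tilde\Omega(\min\{Nd^{3/5},N^{7/6}\sqrt d\})$. If the classical memory is filled only by classical preprocessing, then an algorithm with $S\ge\log^3N$ qubits needs time $\Omega(Nd)$ whenever $d^3S^{11}\le N$. This matches the classical algorithm up to a factor $\log N$. In contrast, for real-valued attributes, polylogarithmically many qubits suffice for time $N^{1+o(1)}\sqrt d\log d$.

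## 1 Introduction

Many quantum algorithms for machine learning apply Grover's search [Gro96] to a classical subroutine. The subroutine then runs in superposition, so its working memory becomes quantum memory. Qubits are much more expensive than bits, and it is natural to ask whether this cost can be avoided.

We study this question for the decision tree algorithms C4.5 and C5.0 [Qui93]. Khadiev, Mannapov and Safina [KMS19] use sorting and self-balancing search trees to construct a tree of height $h$ in time $O(hdN\log N)$. They then run the processing of one attribute inside Dürr–Høyer maximum search [DH96]. The resulting algorithm, QC5.0, has running time $O(h\sqrt d\log d\cdot N\log N)$.

We show that the memory for sorting real-valued attributes can be removed, but the memory for counting the values of discrete-valued attributes cannot. Our algorithms access attribute values by comparisons, as sorting and search trees do. They have $S$ qubits, arbitrary intermediate measurements and unlimited classical memory.

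Firstly, selecting the test in the root takes time
$$\Omega\Big(N\sqrt d\cdot\min\big\{(N/S^{11})^{1/6},\ (d/S^{14})^{1/10}\big\}\Big).$$
So, for $d=N^{\Theta(1)}$, the running time of QC5.0 requires $N^{\Omega(1)}$ qubits. Secondly, if the large memory is written only during classical preprocessing and $d^3S^{11}\le N$, then the running time is $\Omega(Nd)$. Thirdly, for real-valued attributes and a constant number of classes, polylogarithmically many qubits give the running time of QC5.0 up to a factor $N^{o(1)}$.

Classical time–space lower bounds for comparisons are known for element distinctness [BFM+87, Yao94]. Quantum ones were first proved for long outputs, such as sorting [KŠW07] and finding many collisions [HM23]. Short outputs were reached recently in [HHL26, GJX26], and for collision finding and element distinctness in [MZ26, DDL+26]. To our knowledge, these bounds charge for the whole working memory, and [HHL26] lists distinguishing qubits from classical bits as an open direction. The two are distinguished in [LRZ23], for learning from a stream with both kinds of memory bounded. Moreover, the quantum bounds for element distinctness are at most linear in the number of items. We need a bound above the cost of sorting, multiplied by $\sqrt d$. We know of no earlier bound on the qubits needed for test selection.

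We use several known ideas. Cutting time into blocks and counting comparisons of neighbouring values comes from [BFM+87]. Hiding extra bits behind hard-to-find tuples appears in [Din20, HHL26]. We also use compressed oracles [Zha19, HM23], guessing a quantum state [Aar05], the Chebyshev argument for small-error search [BCWZ99, KŠW07], and the adversary method [Amb02]. The main new step is Lemma 5. It shows that the help provided by the classical memory is confined to a small part of the input.

Section 2 defines the model, and Section 3 gives the hard training sets. Section 4 proves Lemma 5. The lower bounds are in Section 5, and the algorithm for real-valued attributes is in Section 6.

## 2 Preliminaries

Logarithms are binary, and $[n]=\{1,\dots,n\}$. A training set $\mathcal X$ has $N$ rows $(x^i_1,\dots,x^i_d)$ with classes $y_i\in[M]$. We also call an attribute a *column*. If a test splits $\mathcal X$ into parts $\mathcal X_i$, its information gain and potential information are
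$$G=\mathrm{Ent}(\mathcal X)-\sum_i\frac{|\mathcal X_i|}{|\mathcal X|}\mathrm{Ent}(\mathcal X_i),\qquad P=-\sum_i\frac{|\mathcal X_i|}{|\mathcal X|}\log\frac{|\mathcal X_i|}{|\mathcal X|},$$
where $\mathrm{Ent}$ is the entropy of the class frequencies. C5.0 takes a non-trivial test with the largest gain ratio $G/P$ and recurses on the parts.

As in the procedures of [KMS19], a discrete-valued attribute gives one part for each value, and a real-valued attribute gives threshold tests. The *root problem* is to find, with probability at least $2/3$, an attribute with the best test for the root.

**The model.** The classes are given for free. The quantum memory is a space $\mathcal H$ of dimension at most $2^S$. It includes the registers of the query
$$O_x|j,i,i',c\rangle=|j,i,i',\,c+\operatorname{sgn}(x^i_j-x^{i'}_j)\bmod 3\rangle,$$
so $2^S\ge3N^2d$.

A *step* is a measurement, given by finitely many Kraus operators on $\mathcal H$, followed by a query. Each measurement may depend arbitrarily on all earlier outcomes. After $T$ steps there is a final measurement. The list of outcomes is the *transcript*, and it determines the output. As in [KMS19], the running time is the number $T$ of queries.

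Thus unitaries, random choices, resetting qubits and classical computation are free. So is reading the classical memory in superposition.

An algorithm is *two-stage* if it first runs a classical randomized comparison algorithm, and all later measurements depend only on the transcript of this first stage. The second stage can read an unlimited memory, but it can write only to its $S$ qubits.

The algorithms of [KMS19] fit this model once all counters for a discrete value are kept in search trees, keyed by a row with that value. For one node, QC5.0 is then two-stage with an empty first stage, and $O(N\log N+\log d)$ qubits suffice for it.

**Notation.** For a positive semidefinite operator $H$, let $\phi(H)=H(I+H)^{-1}$. Then $0\le\phi(H)\le I$ and $\phi(H)\le H$. If $w=(I+H)^{-1}\psi$, then $\psi-w=Hw$, and so
$$\langle\psi|\phi(H)|\psi\rangle=\|\psi-w\|^2+\langle w|H|w\rangle.\tag{1}$$

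In Sections 3–5, $N$ is sufficiently large, $d\ge16$ and $\log^3N\le S\le N^{1/11}$. We also assume $T\le N^2d$, since otherwise our bounds hold trivially.

## 3 Hard Training Sets for the Test Selection Procedure

### 3.1 The Structure of the Training Sets

The first $\lfloor N/2\rfloor$ rows have class 1, and the others have class 2. An input $x=(f,z)$ consists of a value $f(j,i)\in[N]$ for each *cell* $(j,i)\in[d]\times[N]$, and a bit $z_e$ for each *bucket* $e=(j,v)\in[d]\times[N]$. Row $i$ lies in the bucket $(j,f(j,i))$. The discrete-valued attributes are
$$x^i_j=\begin{cases}2f(j,i)-z_{(j,f(j,i))}&\text{if }y_i=1,\\ 2f(j,i)&\text{if }y_i=2.\end{cases}$$
The bit $z_e$ affects only comparisons between two rows of the bucket $e$.

The *type* of a bucket $e$ is the triple formed by its numbers of rows of the two classes and the bit $z_e$. A bucket of type $(1,1,0)$ is a *tie*, and one of type $(1,1,1)$ is a *broken tie*. The *profile* of a column lists the number of buckets of each type. It determines $G$ and $P$.

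In a uniformly random column, a bucket is a tie with probability tending to $\exp(-1)/8>1/25$, and the same holds for broken ties. By the bounded differences inequality and a union bound, with probability $1-o(1)$ there are at least $N/25$ ties, at least $N/25$ broken ties, and no bucket with more than $\log N$ rows. At most $(N+1)^{(\log N+2)^2}$ profiles have these properties. We fix one whose probability is at least $2^{-2\log^3N}\ge2^{-2S}$.

An input is *neutral* if all its columns have this profile. The uniform distribution on neutral inputs has density $\rho\le2^{2Sd}$ with respect to the uniform distribution on all pairs $(f,z)$.

Choose a uniformly random neutral $x$ and a uniformly random tie $e$ of $x$. Let $j$ be its column, and obtain $x'$ by flipping $z_e$. We use three facts.

1. Given $x$, the bucket $e$ is uniform among at least $Nd/25$ buckets, and $j$ is uniform in $[d]$.
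2. Given $x'$, the column $j$ is determined, and $e$ is uniform among at least $N/25$ of its buckets.
3. The only correct answer for $x'$ is $j$. Indeed, breaking a tie increases both $G$ and $P$ by $2/N$, and $G\le1<P$.

### 3.2 The Weight of a Bucket in a Block

Fix an integer $L$. Add trivial steps so that the algorithm, including its final measurement, consists of $B=\lceil(T+1)/L\rceil$ blocks of $L$ steps. A *history* $\sigma$ is a transcript of $b$ whole blocks, where $0\le b<B$. It determines the next block.

Run this block coherently, writing its outcomes to an auxiliary register. Let $A_t$ be the isometry on $\mathcal H$ that runs it until just before its $t$-th query, and let $V=O_xA_L$. Let $\Pi_e$ project onto the queries that compare two distinct rows of the bucket $e$ in the column of $e$. Define operators on $\mathcal H$ by
$$W_e(\sigma,x)=\sum_{t=1}^LA_t^\dagger\Pi_eA_t,\qquad \Gamma_e(\sigma,x)=\phi\big(LW_e(\sigma,x)\big).$$
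Note that $\sum_eW_e\le LI$. The operator $\Gamma_e$ measures how much the block uses the bucket $e$. It is at most $I$, however often the bucket is queried.

**Lemma 1.** *Let $x,x'$ differ only in $z_e$, and let primes refer to $x'$. For all $\psi,\psi'\in\mathcal H$,*
$$|\langle\psi|V^\dagger V'-I|\psi'\rangle|\le4\sqrt{\langle\psi|\Gamma_e|\psi\rangle\,\langle\psi'|\Gamma'_e|\psi'\rangle}.$$

*Proof.* Telescoping gives
$$\Delta:=V^\dagger V'-I=\sum_tA_t^\dagger\Pi_e(O_x^\dagger O_{x'}-I)\Pi_eA'_t .$$
Put $w=(I+LW_e)^{-1}\psi$ and $a=\sqrt{\langle w|LW_e|w\rangle}$, and define $w',a'$ likewise. By Cauchy–Schwarz,
$$|\langle w|\Delta|w'\rangle|\le2aa',\qquad\|\Delta w'\|\le2a',\qquad\|\Delta^\dagger w\|\le2a.$$
Also $\|\Delta\|\le2$. Hence $|\langle\psi|\Delta|\psi'\rangle|\le2(\|\psi-w\|+a)(\|\psi'-w'\|+a')$. Now apply (1). $\square$

## 4 Small Covers of a Transcript

Fix $\lambda\ge4$. A set $F$ of buckets is a *cover* for an input $x$ and a full transcript $\tau$ if
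$$\Big\|\sum_{e\notin F}\Gamma_e(\sigma,\tilde x)\Big\|\le\lambda$$
for every history $\sigma$ that is a prefix of $\tau$, and every $\tilde x$ obtained from $x$ by flipping at most one bit of $z$. Informally, $F$ holds the buckets known to the classical memory. Outside $F$, a block uses at most $\lambda$ buckets, whatever state the qubits are in.

We show that a small cover usually exists for $\lambda=O(S^2)$. Otherwise, we could rerun many blocks of the same transcript and detect a sparse random set of marked buckets with very small error. This is impossible because marks are visible only at collisions of $f$.

### 4.1 Marks That Are Visible Only at Collisions

Divide the buckets of each column into $\ell$ *groups*. Give each group $a$ a bit $\xi_a$, and call the group and its buckets *marked* if $\xi_a=1$. Consider unitary algorithms with unlimited memory and two kinds of queries.

- A *value query* multiplies $|j,i,c\rangle$ by $\omega^{cf(j,i)}$, where $\omega$ is a primitive $N$-th root of unity. This is equivalent to reading $f(j,i)$.
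- A *mark query* multiplies $|j,i,i',v\rangle$ by $-1$ if $i\ne i'$, $f(j,i)=f(j,i')=v$, and the bucket $(j,v)$ is marked.

**Lemma 2.** *Let $f$ be uniformly random on any set of cells, and let the algorithm make $Q$ queries. Let*
$$\Psi_\xi=\sum_f\sqrt{\Pr[f]}\,|f\rangle|\text{final state for }f,\xi\rangle.$$
*For every $1\le m<N$ and integer $k\ge1$, there is a vector-valued polynomial $\tilde\Psi_\xi$ of degree at most $3k+2\ell Q/m$ such that, for all $\xi$,*
$$\|\Psi_\xi-\tilde\Psi_\xi\|\le\binom Qk\big(6\sqrt{m/N}\big)^k.$$

*Proof.* Add a blank state $|\bot\rangle$ to the register of each cell, and let queries act trivially on it. For $R\subsetneq[N]$, let $|+_R\rangle$ be the uniform superposition over $[N]\setminus R$. Let $J_R$ be the reflection that exchanges $|+_R\rangle$ and $|\bot\rangle$, and let $J=J_\emptyset$.

Conjugate the computation by $J$ on all cells, so that all cells start blank. We write each conjugated query as $\mathsf M+\mathsf E$, where $\mathsf M$ is unitary and $\|\mathsf E\|\le6\sqrt{m/N}$. We do this separately for each basis state of the query register and of the cells that are not queried.

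A mark query acts on two cells as $I-2\xi_a(J|v\rangle\langle v|J)^{\otimes2}$. Take $\mathsf M=I-2\xi_a|vv\rangle\langle vv|$. Since $\|J|v\rangle-|v\rangle\|=\sqrt{2/N}$, we have $\|\mathsf E\|\le4\sqrt{2/N}$.

A value query acts on one cell as $JDJ$, with $D$ diagonal. If more than $m$ other cells of the column are non-blank, take $\mathsf E=0$. Otherwise, let $R$ be the set of their values and take $\mathsf M=J_RDJ_R$. We have $\||+_\emptyset\rangle-|+_R\rangle\|^2\le2m/N$. So $\|J-J_R\|\le2\sqrt{m/N}$ and $\|\mathsf E\|\le4\sqrt{m/N}$. Every $|v\rangle$ with $v\in R$ is an eigenvector of $\mathsf M$, so $\mathsf M$ never changes the cell to a value from $R$.

Expand all queries, and let $\tilde\Psi_\xi$ be the sum of the terms with fewer than $k$ factors $\mathsf E$. Group the other terms by the positions of their first $k$ such factors. Each of these sums has norm at most $(6\sqrt{m/N})^k$, which gives the error bound.

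For the degree, expand a retained term into paths of basis states. Fix a path whose amplitude is not identically zero. A query changes at most two cells, so at most $2Q/m$ columns ever have more than $m$ non-blank cells. These columns contain at most $2\ell Q/m$ groups.

In the other columns, $\mathsf M$ never creates a repeated value, and it depends on a mark only through a value that is already repeated. A factor $\mathsf E$ creates at most two repeated values and depends on at most one mark. Thus the amplitude depends on at most $3k+2\ell Q/m$ bits of $\xi$. $\square$

### 4.2 A Probe for Marked Buckets

When $z$ is fixed, a comparison can be simulated with four value queries.

**Lemma 3.** *Fix $z$ and a history $\sigma$. Let $W$ be the sum of $W_e(\sigma,x)$ over the marked buckets. There is a unitary on $\mathcal H$ and ancillas, called a probe, that makes $O(L^2)$ value and mark queries. Its block $R$ between all-zero ancilla states satisfies*
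$$0\le R\le(I+LW)^{-1},\qquad R=I\ \text{ if }W=0.$$

*Proof.* Prepare a uniform superposition of $t\in[L]$, apply $A_t$, flip the sign of the queries inside marked buckets, and undo the preparation. This is a reflection $Z$ that costs $O(L)$ queries. Write $W=L\sin^2\Theta$ with $0\le\Theta\le\pi/2$. Then $\langle0|Z|0\rangle=I-2W/L=\cos2\Theta$.

Let $Y=(2|0\rangle\langle0|-I)Z$. We have $(Y+Y^{-1})|0\rangle=|0\rangle\,2\cos2\Theta$, so $\langle0|Y^k|0\rangle=\cos2k\Theta$ by induction. Prepare uniform $k_1,k_2\in[2L]$, apply $Y^{|k_1-k_2|}$, and undo the preparation. This gives
$$R=\Big(\frac{\sin2L\Theta}{2L\sin\Theta}\Big)^2,$$
with value 1 at $\Theta=0$. For each eigenvalue $\theta$, we have $|\sin L\theta|\le L\sin\theta$. So the corresponding eigenvalue of $R(I+LW)$ is at most $\cos^2(L\theta)(1+\sin^2L\theta)\le1$. $\square$

### 4.3 Random Marks

The next lemma shows that probes which together use many different groups are very unlikely to miss all random marks.

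**Lemma 4.** *For $u\in[U]$, let $\psi_u$ be unit vectors, and let $0\le H_{u,a}\le I$ satisfy $\sum_aH_{u,a}\le2\lambda I$. Suppose that*
$$\sum_a\min\Big\{1,\sum_u\langle\psi_u|H_{u,a}|\psi_u\rangle\Big\}\ge\frac{\lambda U}{48}.\tag{2}$$
*Mark the groups independently with probability $p\ge1/\lambda$, and put $H_{u,\xi}=\sum_a\xi_aH_{u,a}$. Then*
$$\mathbb E\prod_u\langle\psi_u|(I+H_{u,\xi})^{-1}|\psi_u\rangle\le2\exp(-U/768).$$

*Proof.* Let $\psi$, $H_a$ and $H_\xi$ be the direct sums over $u$. Put
$$K=I+H_\xi,\qquad w=K^{-1}\psi,\qquad Z(\xi)=\langle\psi|\phi(H_\xi)|\psi\rangle.$$
The product in the lemma is at most $\exp(-Z)$.

Marking one more group $a$ increases $Z$ by
$$\delta_a=\langle w|H_a^{1/2}(I+H_a^{1/2}K^{-1}H_a^{1/2})^{-1}H_a^{1/2}|w\rangle\ge\tfrac12\langle w|H_a|w\rangle,$$
where the equality is the Woodbury identity. Also,
$$\langle\psi|H_a|\psi\rangle\le2\langle w|H_a|w\rangle+2\langle\psi-w|H_a|\psi-w\rangle.$$
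Substituting these in (2) and using (1), we get
$$\frac{\lambda U}{48}\le4\sum_{a:\xi_a=0}\min\{1,\delta_a\}+2\langle w|H_\xi|w\rangle+4\lambda\|\psi-w\|^2\le4\sum_{a:\xi_a=0}\min\{1,\delta_a\}+4\lambda Z.$$
So the last sum is at least $\lambda U/384$ whenever $Z\le U/384$.

Let $g(p)=\mathbb E\exp(-Z)$ for $0\le p\le 1$. This function is non-increasing. Since $1-\exp(-\delta)\ge\frac12\min\{1,\delta\}$,
$$-g'(p)\ge-(1-p)g'(p)=\mathbb E\Big[\exp(-Z)\sum_{a:\xi_a=0}(1-\exp(-\delta_a))\Big]\ge\frac{\lambda U}{768}\big(g(p)-\exp(-U/384)\big).$$
As $g(0)=1$, this gives $g(p)\le\exp(-U/384)+\exp(-\lambda Up/768)$. $\square$

### 4.4 Existence of a Small Cover

**Lemma 5.** *There is an absolute constant $C$ such that for every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\lambda=CS^2$ and $S\le L\le c(NS)^{1/6}$. Suppose that either*

*(a) $T\le cNdS/L^4$, or*

*(b) the algorithm is two-stage and its first stage makes at most $cNd$ queries.*

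*Run the algorithm on a random neutral $x$, obtaining $\tau$. With probability at least $1-\varepsilon$, the pair $(x,\tau)$ has a cover of size at most $\varepsilon Nd$.*

*Proof.* Set
$$\ell=\lfloor NS^3/L^6\rfloor,\qquad m=NS^2/L^4,\qquad U=\lfloor\varepsilon\ell d/(8\lambda)\rfloor .$$
Then $\ell\le N$, $1\le m<N$ and $\ell/\lambda\ge1/(2Cc^6)$. We choose $c$ after $C$ and $\varepsilon$. For small $c$, we have $\ell\ge2\lambda$, $U\ge d$, and $U$ exceeds any required constant. In case (a), we also have $UL^2\ge\varepsilon NdS/(32CL^4)\ge T$.

In case (a), put $F_0=\emptyset$. In case (b), let $F_0$ consist of the buckets of all cells compared in the first stage, so $|F_0|\le\varepsilon Nd/2$. In this case all blocks are determined by the first-stage transcript, and we keep only that part of $\tau$. Buckets in $F_0$ are treated as unmarked throughout.

Call $(x,\tau)$ *bad* if it has no cover of size at most $\varepsilon Nd$.

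**Step 1: choosing blocks and states.** Fix a bad pair. Give every bucket a *load* $s_e$, initially zero. We perform $U$ rounds, each adding between $\lambda$ and $2\lambda$ to the total load.

In round $u$, let $F$ contain $F_0$, all buckets with load at least 1, and all buckets of columns with total load at least $\ell$. Then
$$|F|\le|F_0|+2\lambda U+2\lambda UN/\ell\le\varepsilon Nd.$$
So the cover condition fails for some $\sigma_u$ and $\tilde x_u$. Write $\Gamma_{u,e}=\Gamma_e(\sigma_u,\tilde x_u)$.

Removing buckets one at a time, we find a set $E_u$, disjoint from $F$, with
$$\lambda<\Big\|\sum_{e\in E_u}\Gamma_{u,e}\Big\|\le\lambda+1.$$
Let $\psi_u$ be a unit top eigenvector of this sum. Add $\langle\psi_u|\Gamma_{u,e}|\psi_u\rangle$ to $s_e$ for each $e\in E_u$.

At the end, each bucket has load at most 2, each column has load at most $2\ell$, and the total load $\Lambda$ is at least $\lambda U$.

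**Step 2: choosing groups.** Let $\chi$ assign each bucket to a uniformly random group of its column, independently of everything else. Put
$$K_{u,a}=\sum_{e\in E_u\cap a}\Gamma_{u,e},\qquad H_{u,a}=\phi(K_{u,a}).$$
These operators meet the norm conditions of Lemma 4. We check (2).

For a group $a$, let $X=\sum_{e\in a}s_e$, $Y=\sum_u\|K_{u,a}\psi_u\|^2$ and $\mu=\mathbb EX\le2$. Separate the diagonal and off-diagonal terms, using $s_e\le2$, $\Gamma_{u,e}\le I$ and $\sum_{e\in E_u}\Gamma_{u,e}\le2\lambda I$. This gives
$$\mathbb EX^2\le2\mu+\mu^2\le4\mu,\qquad\mathbb EY\le\mu+(2\lambda/\ell)\mu\le2\mu.$$
For $t\ge0$, both $\phi(t)$ and $\min\{1,t/12\}$ are at least $t/12-t^2/144$. Therefore
$$\mathbb E\min\Big\{1,\sum_u\langle\psi_u|H_{u,a}|\psi_u\rangle\Big\}\ge\mathbb E\Big[\frac X{12}-\frac{X^2+Y}{144}\Big]\ge\frac\mu{24}.$$
Thus the left side of (2) has mean at least $\Lambda/24$. It never exceeds $\Lambda$, so (2) holds with probability at least $1/48$.

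Let $\mathcal E$ be the event that $(x,\tau)$ is bad and (2) holds. Then $\Pr[\text{bad}]\le48\Pr[\mathcal E]$.

**Step 3: a rapidly decreasing function.** Let $W_{u,\xi}$ and $R_{u,\xi}$ be the operators of Lemma 3 for $\sigma_u$ and $\tilde x_u$. Define
$$q(\xi)=\mathbb E_{x,\tau,\chi}\Big[\mathbf 1_{\mathcal E}\prod_u\langle\psi_u|R_{u,\xi}|\psi_u\rangle\Big].$$
Let $\bar q(p)$ be its mean when the groups are marked independently with probability $p$. Then $\bar q(0)=\Pr[\mathcal E]$.

Since $H_{u,\xi}\le LW_{u,\xi}$, we have $0\le R_{u,\xi}\le(I+H_{u,\xi})^{-1}$. By Lemma 4,
$$0\le\bar q(p)\le2\exp(-U/768)\qquad\text{for }1/\lambda\le p\le1.\tag{3}$$

**Step 4: the function has low degree.** Replace the average over neutral inputs by the average over uniform $(f,z)$ with weight $\rho\le2^{2SU}$. Fix $z$ and $\chi$, and consider case (a) first.

A *guess* $g$ specifies, for each $u$, a block number, at most one bit of $z$ to flip, and a basis vector $g_u$ of $\mathcal H$. There are at most $(B(Nd+1)2^S)^U\le2^{3SU}$ guesses.

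For a fixed guess, consider the following unitary algorithm. It runs the original algorithm coherently and obtains $\sum_\tau|\tau\rangle|\varphi_\tau\rangle$, where $\|\varphi_\tau\|^2=\Pr[\tau\mid x]$. Then, for each $u$, it applies the probe for the guessed block of $\tau$ and the guessed input to a fresh register $|g_u\rangle$. It makes $Q=O(T+UL^2)=O(UL^2)$ queries. Let $\Psi_{g,\xi}$ be its state, as in Lemma 2.

Expand each ket $|\psi_u\rangle$ in the definition of $q$ in the basis of $\mathcal H$. The contribution of $z,\chi$ becomes $\sum_g\langle\Xi_g|\Psi_{g,\xi}\rangle$, where
$$\Xi_g=\sum_{f,\tau}\sqrt{\Pr[f]}\;\rho(f,z)\,|f\rangle|\tau\rangle|\varphi_\tau\rangle\bigotimes_u\langle\psi_u|g_u\rangle\,|\psi_u\rangle|0\rangle .$$
Here the sum is over those $f,\tau$ for which $\mathcal E$ holds and the guessed blocks and flips are the ones from Step 1. The vector $\Xi_g$ does not depend on $\xi$, and $\|\Xi_g\|\le2^{2SU}$.

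In case (b), also condition on the random choices of the first stage and on the values of the cells it compares. This fixes $\tau$ and $F_0$, and the other cells remain independent and uniform. Only the probes have to be run, so again $Q=O(UL^2)$. Their marks concern buckets outside $F_0$, which contain no fixed cell. So we have the same expression, with Lemma 2 applicable to the remaining cells.

Our parameters give $Q\sqrt{m/N}=O(SU)$ and $\ell Q/m=O(SU)$. Take $k\ge6SU$ to be a sufficiently large constant multiple of $SU$. The error in Lemma 2 is then at most $2^{-k}$.

Sum over the guesses, average, and take real parts. We obtain a real polynomial $\tilde q(p)$ of degree at most $r=O(SU)$ with
$$|\tilde q(p)-\bar q(p)|\le2^{5SU-k}\le\exp(-U)\qquad\text{for }0\le p\le1.$$
The constant in $r=O(SU)$ is absolute. In particular, it does not depend on $C$.

**Step 5: extrapolation.** By (3), $|\tilde q|\le3\exp(-U/768)$ on $[1/\lambda,1]$. A real polynomial of degree at most $r$ that is bounded by 1 on $[-1,1]$ is bounded by $(|t|+\sqrt{t^2-1})^r$ for $|t|\ge1$; this is the extremal property of Chebyshev polynomials. After rescaling,
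$$|\tilde q(0)|\le3\exp(-U/768)\Big(\frac{1+\lambda^{-1/2}}{1-\lambda^{-1/2}}\Big)^r\le3\exp\big(-U/768+3r/\sqrt\lambda\big).$$
Choose $C$ so that $3r/\sqrt\lambda\le U/1536$. Then $\Pr[\text{bad}]\le48\bar q(0)\le192\exp(-U/1536)\le\varepsilon$. $\square$

## 5 Running Time of Quantum C5.0 with Few Qubits

A cover says that a block of $L$ queries is worth only $\lambda$ queries to the hidden bits. We now combine this with the adversary method.

**Lemma 6.** *Let $\varepsilon$ be a sufficiently small absolute constant. Under the assumptions of Lemma 5, an algorithm for the root problem has $T=\Omega(N\sqrt d\,L/S^2)$.*

*Proof.* Draw $x,e,j,x'$ as in Section 3.1. For a history or full transcript $\sigma$, let $\varphi_\sigma$ and $\varphi'_\sigma$ be the unnormalized states reached on $x$ and $x'$. For a history $\sigma$, put
$$\gamma(\sigma)=\langle\varphi_\sigma|\Gamma_e(\sigma,x)|\varphi_\sigma\rangle/\|\varphi_\sigma\|^2,$$
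with value 0 if $\varphi_\sigma=0$. Define $\gamma'$ likewise for $x'$.

Call a history $\sigma$ *tame* if one can remove at most $\sqrt\varepsilon N$ buckets from column $j$ so that the sum of $\Gamma_{e'}(\sigma_0,x')$ over its remaining buckets $e'$ has norm at most $\lambda$ for every prefix history $\sigma_0\preceq\sigma$. Tameness depends only on $x'$ and $\sigma$, and it passes to prefixes.

Let $\alpha=\lambda B/(\varepsilon N)$. Cut each branch of the tree of transcripts at the first history $\sigma$ for which one of the following holds:

1. $\sum_{\sigma_0\preceq\sigma}\gamma(\sigma_0)>\alpha/d$;
2. $\sigma$ is not tame;
3. $\sigma$ is tame and $\sum_{\sigma_0\preceq\sigma}\gamma'(\sigma_0)>\alpha$.

The inner products $\langle\varphi|\varphi'\rangle$ at the children of an inner node $\sigma$ sum to $\langle\varphi_\sigma|V^\dagger V'|\varphi'_\sigma\rangle$. So Lemma 1 and Cauchy–Schwarz give
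$$1-\sum_{\text{leaves}}\|\varphi_\sigma\|\|\varphi'_\sigma\|\le4\Big(\sum_{\text{inner}}\|\varphi_\sigma\|^2\gamma(\sigma)\Big)^{1/2}\Big(\sum_{\text{inner}}\|\varphi'_\sigma\|^2\gamma'(\sigma)\Big)^{1/2}\le\frac{4\alpha}{\sqrt d}.\tag{4}$$
The last inequality holds because each bracket is the expectation of a sum along one branch, and the cuts bound these sums by $\alpha/d$ and $\alpha$.

*The run on $x$.* Given $x$, the transcript is independent of $e$. Except with probability $\varepsilon$, it has a cover $F$ of size at most $\varepsilon Nd$. The sum of $\gamma$ along the transcript, added over all possible $e\notin F$, is at most $\lambda B$. So at most $\varepsilon Nd$ buckets outside $F$ can cause condition 1. Also, at most $\sqrt\varepsilon d$ columns contain more than $\sqrt\varepsilon N$ buckets of $F$. If $j$ is any other column, all histories of the run are tame. Hence condition 1 or 2 occurs with probability at most $51\varepsilon+\sqrt\varepsilon\le52\sqrt\varepsilon$.

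*The run on $x'$.* Given $x'$, the transcript is again independent of $e$. Consider its last tame history, if there is one, and the buckets removed for it. At most $\varepsilon N$ other buckets can cause condition 3. So condition 3 occurs with probability at most $25(\sqrt\varepsilon+\varepsilon)\le50\sqrt\varepsilon$.

Finally, the output is $j$ with probability at most $1/d$ on $x$, and it differs from $j$ with probability at most $1/3$ on $x'$. Split the leaves according to these four events. By Cauchy–Schwarz,
$$\mathbb E\sum_{\text{leaves}}\|\varphi_\sigma\|\|\varphi'_\sigma\|\le15\varepsilon^{1/4}+\frac1{\sqrt d}+\frac1{\sqrt3}\le0.9$$
for small $\varepsilon$. Together with (4), this gives $B\ge\varepsilon N\sqrt d/(40\lambda)$. This is at least 2 for large $N$, so $T\ge(B-1)L\ge BL/2$. $\square$

**Theorem 1.** *Let $\log^3N\le S\le\min\{N^{1/11},d^{1/14}\}$. Any algorithm with $S$ qubits and unlimited classical memory that solves the root problem for two classes and $d$ discrete-valued attributes has running time*
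$$\Omega\Big(N\sqrt d\cdot\min\big\{(N/S^{11})^{1/6},\ (d/S^{14})^{1/10}\big\}\Big).$$

*Proof.* Take $L=\lfloor\min\{c(NS)^{1/6},\,d^{1/10}S^{3/5}\}\rfloor$. Then $L\ge S$ for large $N$, and the claimed bound is $\Omega(N\sqrt dL/S^2)$. If $T\le cNdS/L^4$, apply Lemma 6. Otherwise $T>cNdS/L^4\ge cN\sqrt dL/S^2$, because $L^5\le\sqrt dS^3$. $\square$

**Theorem 2.** *Let $d\ge16$ and $\log^3N\le S\le N^{1/11}$. A two-stage algorithm with $S$ qubits for the same problem either makes $\Omega(Nd)$ queries in its first stage, or has running time*
$$\Omega\big(N^{7/6}\sqrt d/S^{11/6}\big).$$
*In particular, if $d^3S^{11}\le N$, its running time is $\Omega(Nd)$.*

*Proof.* If the first stage makes at most $cNd$ queries, apply Lemma 6 with $L=\lfloor c(NS)^{1/6}\rfloor$. $\square$

Both theorems apply to constructing a tree of any height $h\ge1$, since the tree includes its root. They also hold when information gain is used instead of gain ratio.

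## 6 Processing Real-valued Attributes with Few Qubits

For threshold tests, sorting can be replaced by a nested search, in the style of [AA05]. We use three bounded-error subroutines, each with polylogarithmically many qubits:

- sampling a uniformly random solution among $n$ items, or reporting that there is none, with $O(\sqrt n)$ queries [BBHT98];
- counting the solutions exactly, if there are at most $m$, with $O(\sqrt{nm})$ queries [BHMT02];
- finding the maximum of $k$ values with $O(\sqrt k)$ evaluations [DH96].

A threshold is described by the row just before it.

**Theorem 3.** *Suppose that all $d\ge2$ attributes are real-valued and $M=O(1)$. A C5.0 tree of height $h$ can be constructed with probability at least $2/3$ in time $h\sqrt d\log d\cdot N^{1+o(1)}$, using $(\log Nd)^{O(1)}$ qubits.*

*Proof.* Keep the rows of each node in classical memory. Fix a node with $n$ rows and an attribute. Order the rows by value, breaking ties by index. The *record* of a position $s$ consists of $s$, the $s$-th row, and the class counts of the first $s$ rows. It determines the gain ratio of the cut after position $s$. The record of 0 is trivial, and that of $n$ is found by maximum search.

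Given the records of two positions at distance at most $m$, we can find the record of any position between them by quickselect. Sample a row between the two ends. Compute its record by counting the rows of each class between the left end and this row. Continue on the appropriate side. This takes $\sqrt{nm}\,(\log N)^{O(1)}$ queries.

To find the best cut in an interval of length $m$, divide it into $k=2^{\lceil\sqrt{\log N}\rceil}$ almost equal parts and run maximum search over them. To evaluate a part, compute the records of its ends and recurse. For $m=1$, check by search that a later row exists and that no later row has the same value. Otherwise the cut is not allowed.

Prefer the smallest position among equally good cuts, so that every recursive call has a unique correct answer. Reduce its error to inverse polynomial by majority vote, copy the answer and uncompute. The calls can then be made in superposition and can share their workspace. Each recursion level adds polylogarithmically many qubits, and the cost satisfies
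$$t(m)\le\sqrt k\,(\log N)^{O(1)}\big(\sqrt{nm}+t(\lceil m/k\rceil)\big),\qquad t(1)=O(\sqrt n).$$
There are $O(\sqrt{\log N})$ levels, so $t(n)\le nk(\log N)^{O(\sqrt{\log N})}=nN^{o(1)}$.

Maximum search over the attributes, with error reduction, multiplies this by $\sqrt d\log d\,(\log N)^{O(1)}$ and has error at most $1/(3N)$. Dividing the node takes $n$ classical comparisons. There are fewer than $N$ inner nodes, and the node sizes on each level sum to at most $N$. $\square$

## 7 Conclusion

In the comparison model, the running time of QC5.0 on discrete-valued attributes requires polynomially many qubits, and no amount of classical memory replaces them. For two-stage algorithms with $d^3S^{11}\le N$, the classical algorithm of [KMS19] is optimal for the root up to a factor $\log N$. For real-valued attributes and a constant number of classes, almost the whole speed-up survives with polylogarithmically many qubits.

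We do not claim that the exponents are optimal. For large polynomial $d$, the number of qubits needed for time $\tilde O(N\sqrt d)$ lies between $\tilde\Omega(N^{1/11})$ and $\tilde O(N)$. It is also open whether the bound $\Omega(Nd)$ holds without the two-stage restriction. The restriction to comparisons appears hard to remove: without it, Theorem 2 for $d=16$ would give a polynomially superlinear time–space lower bound for classical branching programs with a four-bit output.
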